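# Minimax Regret Auction Design under Lorenz Equity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers a divisible good to groups of bidders and knows, for each group, only an interval that contains its members' values. Equity must hold at every bid profile. Each group receives a prescribed proportion of whatever is sold, and within a group the split must be at least as equal, in the Lorenz order, as a vector of positive reference shares. We determine the minimax regret over all dominant-strategy, individually rational mechanisms exactly, for any number of groups and bidders, provided that $k$ times the $k$th largest reference share of each group is non-decreasing in $k$. The optimal mechanism uses the most efficient equitable split and sells a quantity that solves a linear Volterra equation. The adjoint equation yields a worst-case distribution. For two bidders with values in $[0,1]$, each entitled to at least $\gamma$ times the other's allocation, we give the solution in closed form for every $\gamma\in[1/3,1]$. The general result follows from a characterization of revenue guarantees: a monotone revenue target that vanishes near zero and, where positive, grows at least as fast as Vickrey–Clarke–Groves revenue is attainable if and only if one integral is at most one. Under explicit slope conditions, this also solves the problems with known means and with a ratio objective. Finally, with $I$ bidders whose values can be as low as zero, the largest minimax regret over all convex restrictions on shares is a fraction $1-I^{-1/2}+O(1/I)$ of the highest possible hindsight revenue.

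## 1. Introduction

Public sellers often restrict how a sale may be divided, for instance through set-asides for small firms (Athey et al. 2013). They may also have too little data to estimate demand. Wang, Koçyiğit and Rujeerapaiboon (2025) combine these two concerns. They require that a minority receive at least $\gamma$ times the majority's allocation at every bid profile, and they judge a mechanism by its worst-case regret. Their mechanism is approximately optimal, with a factor that they find numerically to be below $1.31$ for identical supports.

Their work raises two questions: how much regret does ex-post equity really force, and what does an optimal mechanism look like? Without equity, the adversary needs only one active bidder, and the minimax regret is a fraction $1/e$ of the highest possible value. The lower bound of Wang et al. reduces to this case by setting the values of one group to zero. With equity, however, a bidder who must be served whenever others are served can free ride on their bids. An adversary who exploits this keeps all bidders active. The seller must then decide how much to sell, and how to divide it, as functions of all bids.

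We answer both questions for a class of constraints that protect every bidder. The constraints fix proportions between groups and bound inequality within groups. Our contributions are as follows.

- **Exact minimax regret.** Suppose that values in a group share a known interval and that each group's positive reference shares $z_1\ge z_2\ge\cdots$ have $kz_k$ non-decreasing. We construct an optimal mechanism and a worst-case distribution for any number of groups and bidders (Theorem 3). Optimality is over all incentive compatible, individually rational and equitable mechanisms. The lower bound holds without the condition on $kz_k$ (Theorem 1).
- **Attainable revenue.** For arbitrary positive reference shares, we show that one inequality decides whether a sufficiently steep revenue target can be met at every profile (Theorem 2). This also gives exact maxmin mechanisms with known means and for the ratio objective, when the corresponding targets are steep enough (Section 4).
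- **Closed form.** For two bidders with values in $[0,1]$, impose the constraint of Wang et al. in both directions. For $\gamma\in[1/3,1)$, the minimax regret is
$$\frac1{1+\gamma}\left(\frac{4\gamma}{(1+\gamma)^2}\right)^{\frac{1+\gamma}{1-\gamma}},$$
and it is $1/2$ for $\gamma=1$ (Proposition 1).
- **The price of equity.** With $I$ bidders whose values can be as low as zero, no convex restriction on shares forces regret above a fraction $1-I^{-1/2}+2/I$ of the highest hindsight revenue. Equal shares on a common support force at least $1-I^{-1/2}$ (Proposition 2).

We do not solve the one-sided problem of Wang et al. exactly. Of our results, only the upper bound in Proposition 2 applies to it.

**Related Literature.** Pai and Vohra (2012) and Fallah et al. (2024) study group fairness in auctions with known distributions and constraints that hold in expectation. Minimax regret pricing goes back to Bergemann and Schlag (2008). Koçyiğit et al. (2024) and Zhang (2022a) extend it to several bidders and items. Anunrojwong et al. (2023) and Anunrojwong (2026) solve single-unit and multi-unit problems with i.i.d. values in a known interval. In those regret problems, the seller may exclude one bidder without excluding the others.

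The closest work in method is Zhang (2022b), on selling a public good to agents with known mean values. He solves the two-agent case and a symmetric case with more agents and high means. We borrow his way of constructing a saddle point: make virtual surplus vanish except at the highest profile, and make revenue match a target on the support of the worst-case distribution. A public good corresponds to shares that are fixed in advance. Here the seller also chooses the shares, which creates two new difficulties. The worst-case distribution must make every other equitable split unprofitable (Lemma 3). The quantity sold must also remain monotone, although competition makes it easier to raise revenue as bids rise (Theorem 2).

Our characterization is in the spirit of Chen et al. (2014), who describe the attainable benchmarks for digital goods by a family of inequalities. Kleinberg and Yuan (2013) show, for suitably bounded independent values, that public projects have the worst revenue-to-welfare ratio up to constants, of order $I^{-1/2}$. Proposition 2 is a regret counterpart with a sharp leading constant.

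**Organization.** Section 2 states the problem. Section 3 treats regret, Section 4 treats worst-case revenue, and Section 5 gives numerical values. Proofs are in Appendix A.

**Notation.** Vector inequalities are componentwise, and $x^+=\max\{x,0\}$. A set $\mathcal U$ of profiles is an *up-set* if $v\in\mathcal U$ and $v'\ge v$ imply $v'\in\mathcal U$. Its indicator is $\mathbb I_{\mathcal U}$.

## 2. Problem Formulation

The bidders $\mathcal I=\{1,\dots,I\}$, $I\ge2$, are partitioned into groups $\mathcal I_1,\dots,\mathcal I_G$ of sizes $n_1,\dots,n_G$. Bidder $i$ has a private value in $\mathcal V_i=[\underline v_i,\overline v_i]$, where $0\le\underline v_i<\overline v_i$. **Members of a group have the same interval.** Let $\mathcal V=\times_i\mathcal V_i$.

A mechanism is a pair of bounded Borel maps $q:\mathcal V\to[0,1]^I$ and $m:\mathcal V\to\mathbb R^I$. For all $i$, $v$ and $w_i$, it must satisfy
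$$v_iq_i(v)-m_i(v)\ge v_iq_i(w_i,v_{-i})-m_i(w_i,v_{-i}),\tag{IC}$$
$$v_iq_i(v)-m_i(v)\ge0,\tag{IR}$$
$$\textstyle\sum_jq_j(v)\le1.\tag{AF}$$

Each group $g$ has *reference shares* $z_{g,1}\ge\dots\ge z_{g,n_g}>0$, and the reference shares of all groups together sum to one. The equity constraint is
$$\sum_{i\in\mathcal S}q_i(v)\le\big(z_{g,1}+\dots+z_{g,|\mathcal S|}\big)\sum_{j\in\mathcal I}q_j(v)\qquad\forall g,\ \forall\mathcal S\subseteq\mathcal I_g,\ \forall v\in\mathcal V.\tag{Eq}$$
The inequalities for $\mathcal S=\mathcal I_g$ sum to an identity, so they all bind and fix each group's proportion. The others say that the split within a group Lorenz dominates its reference shares. Let $\mathcal M$ be the set of mechanisms that satisfy all four constraints.

**Remark 1.** With one group, the reference shares $(1-(I-1)\delta,\delta,\dots,\delta)$ guarantee every bidder a proportion $\delta\le1/I$ of what is sold. With two bidders and reference shares $(1,\gamma)/(1+\gamma)$, where $0<\gamma\le1$, (Eq) reads $q_1\ge\gamma q_2$ and $q_2\ge\gamma q_1$. The choice $\gamma=4/5$ is the four-fifths rule. ∎

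Let $\mathcal Z$ be the set of vectors in the unit simplex that satisfy (Eq). The feasible allocations form the set
$$\mathcal P=\{ts:t\in[0,1],\ s\in\mathcal Z\}.$$
A seller who knew $v$ could earn $W(v)=\max_{s\in\mathcal Z}v\cdot s$. We write $\overline W=W(\overline v)$ and study
$$\operatorname{REG}^\star=\inf_{(q,m)\in\mathcal M}\ \sup_{v\in\mathcal V}\ \Big(W(v)-\sum_im_i(v)\Big).\tag{R-MDP}$$

### Preliminaries

Rank the bidders of each group by value, breaking ties uniformly at random, and give the bidder of rank $k$ in group $g$ the share $z_{g,k}$. Let $\zeta(v)\in\mathcal Z$ be the vector of expected shares. Then $\zeta_i$ is non-decreasing in $v_i$.

Suppose that $y\in\mathbb R^I$ satisfies $y_i\ge y_j$ whenever $i$ and $j$ are in the same group and $v_i\ge v_j$. Summation by parts within each group, whose total share is fixed, gives
$$y\cdot s\le y\cdot\zeta(v)\qquad\forall s\in\mathcal Z.\tag{1}$$
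In particular, $W(v)=v\cdot\zeta(v)$. Along any line in direction $i$, the function $W$ is piecewise linear with slope $\zeta_i$.

For a bounded Borel allocation rule $q$, define
$$\operatorname{REV}_q(v)=\sum_i\Big(v_iq_i(v)-\int_{\underline v_i}^{v_i}q_i(t,v_{-i})\,dt\Big).$$

**Lemma 1 (Myerson 1981).** *Under (IC) and (IR), total payments are at most $\operatorname{REV}_q$. Conversely, if each $q_i$ is non-decreasing in $v_i$, then charging bidder $i$ the $i$th summand of $\operatorname{REV}_q$ satisfies (IC) and (IR).*

We always pair a monotone allocation rule with these payments. For a rule $q=p\zeta$, which sells the quantity $p(v)$ and splits it efficiently, we have
$$\operatorname{REV}_{p\zeta}=Wp-Ap,\qquad (Ap)(v)=\sum_i\int_{\underline v_i}^{v_i}\zeta_i(t,v_{-i})\,p(t,v_{-i})\,dt.\tag{2}$$

## 3. Worst-Case Regret Minimization

### 3.1. Lower Bound on the Optimal Regret

Let $\mu_i$ be Lebesgue measure on $\mathcal V_i$ plus a unit atom at $\overline v_i$, and let $\mu=\otimes_i\mu_i$. Define the tail operators
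$$(S_ih)(v)=\int_{(v_i,\overline v_i]}h(t,v_{-i})\,\mu_i(dt).$$
Put $\mathcal V_\varepsilon=\{W\ge\varepsilon\}$ for $\varepsilon>0$, and $\mathcal V_+=\{W>0\}$. Consider the equation
$$Wf=\mathbb I_{\{\overline v\}}+\sum_i\zeta_i\,S_if\qquad\text{on }\mathcal V_+.\tag{3}$$

**Lemma 2.** *Equation (3) has a unique Borel solution that is bounded on every $\mathcal V_\varepsilon$. It is nonnegative, $f(\overline v)=1/\overline W$, and $f(v)>0$ if $v$ differs from $\overline v$ in only one coordinate.*

Let $\nu$ be the measure on $\mathcal V_+$ with $\mu$-density $f$, and write $\lambda_i=S_if$. Under $\nu$, bidder $i$ has the conditional virtual value $v_i-\lambda_i/f$. Equation (3) says that the efficient split has zero virtual surplus except at $\overline v$. The key step is to show that no other equitable split does better. This holds because the tails $\lambda_i$ are ordered opposite to the values.

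**Lemma 3.** *For $\mu$-almost every $v\in\mathcal V_+$, we have $\lambda_i(v)\le\lambda_j(v)$ whenever $i$ and $j$ are in the same group and $v_i\ge v_j$.*

**Lemma 4.** *Let $\mathcal U\subseteq\mathcal V_\varepsilon$ be a nonempty Borel up-set.*

*(i) Every Borel $q:\mathcal V\to\mathcal P$ satisfies $\int_{\mathcal U}\operatorname{REV}_q\,d\nu\le1$.*

*(ii) If $p$ is bounded, Borel and zero outside $\mathcal U$, then $\int_{\mathcal U}\operatorname{REV}_{p\zeta}\,d\nu=p(\overline v)$.*

The map $R\mapsto\int(W-R)^+d\nu$ is finite, continuous and strictly decreasing on $(0,\overline W]$, and it vanishes at $\overline W$. By Lemma 2, its limit at zero exceeds one. There is therefore a unique $R^\star\in(0,\overline W)$ with
$$\int(W-R^\star)^+\,d\nu=1.\tag{4}$$
Let $\mathbb F^\star$ be $\nu$ conditioned on $\{W>R^\star\}$.

**Theorem 1 (Lower Bound).** *For all positive reference shares, every mechanism in $\mathcal M$ has expected regret at least $R^\star$ under $\mathbb F^\star$. Hence $\operatorname{REG}^\star\ge R^\star$.*

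### 3.2. Proposed Mechanism and Its Regret

Regret at most $R$ is a pointwise lower bound on revenue. We first ask which lower bounds can be met.

A *step* raises one value from $v_j$ to $v_j+\eta$, where no other member of $j$'s group has a value strictly between these two numbers. Its *rank* is one plus the number of other members whose value is at least $v_j+\eta$. Every increase of a coordinate is a finite sequence of steps. Define
$$\kappa_{g,1}=0,\qquad\kappa_{g,k}=(k-1)(z_{g,k-1}-z_{g,k})\quad(k\ge2).$$
Along a step of rank $k$ in group $g$, the revenue of the Vickrey–Clarke–Groves (VCG) rule $\zeta$ grows at rate $\kappa_{g,k}$.

A *target* is a bounded, Borel, non-decreasing function $\rho:\mathcal V\to\mathbb R_+$ that vanishes outside some $\mathcal V_\varepsilon$. It is *steep* if every step of length $\eta$ and rank $k$ in group $g$, starting where $\rho>0$, raises $\rho$ by at least $\kappa_{g,k}\eta$. Given a target, define
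$$p^0=0,\qquad p^{n+1}=p^n+\frac{\rho-Wp^n+Ap^n}{\overline W}.\tag{5}$$

**Theorem 2 (Attainable Revenue).** *Let the reference shares be arbitrary positive numbers as in Section 2, and let $\rho$ be a target.*

*(i) If some mechanism in $\mathcal M$ earns at least $\rho(v)$ at every $v$, then $\int\rho\,d\nu\le1$.*

*(ii) Conversely, suppose that $\rho$ is steep and $\int\rho\,d\nu\le1$. Then $p^n$ increases to a non-decreasing function $p_\rho:\mathcal V\to[0,1]$. The rule $p_\rho\zeta$ defines a mechanism in $\mathcal M$ that earns exactly $\rho(v)$ at every $v$.*

The regret target $(W-R^\star)^+$ grows at rate $z_{g,k}$ where it is positive. The inequality $z_{g,k}\ge\kappa_{g,k}$ is the following condition.

**Assumption 1.** *In every group $g$, the sequence $k\,z_{g,k}$ is non-decreasing in $k$.*

Equivalently, the bidders' total surplus under VCG is non-decreasing in their values. The assumption covers $z_{g,k}\propto k^{-a}$ for all $a\in[0,1]$. It also covers the floors of Remark 1 whenever $\delta\ge1/(I+1)$.

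**Theorem 3 (Exact Minimax Regret).** *Under Assumption 1, $\operatorname{REG}^\star=R^\star$. An optimal mechanism has the allocation rule $p^\star\zeta$, where $p^\star$ is the limit of (5) for $\rho=(W-R^\star)^+$ and solves*
$$Wp^\star-Ap^\star=(W-R^\star)^+,\qquad p^\star(\overline v)=1.$$
*Its regret at $v$ is $\min\{W(v),R^\star\}$. Together with $\mathbb F^\star$, it forms a saddle point of expected regret.*

Thus the seller never needs to distort the split. She only restricts the quantity sold.

### 3.3. Two Bidders in Closed Form

Take the two-bidder constraint of Remark 1 with values in $[0,1]$. Let $x\ge y$ be the ordered values, so that $W=(x+\gamma y)/(1+\gamma)$. Put
$$b=\frac{1-\gamma}{1+\gamma},\qquad r=(1-b^2)^{1/b},$$
with $r=1$ if $b=0$. Define
$$p(x,y)=\begin{cases}\Big(\dfrac{x+\gamma y}{r}-1\Big)^+&\text{if }x\le r,\\[3mm]\dfrac{\gamma y}{r}+\log\dfrac xr&\text{if }y\le r<x,\\[3mm]\dfrac{2-b-2(1-b)y^{-b}}{b}+\log\dfrac xy&\text{if }r<y.\end{cases}\tag{6}$$

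**Proposition 1.** *For every $\gamma\in(0,1]$, $R^\star=r/(1+\gamma)$. If $\gamma\ge1/3$, then $\operatorname{REG}^\star=R^\star$, and the rule $p\zeta$ with $p$ from (6) is optimal.*

Assumption 1 requires $\gamma\ge1/2$ here, so it is not necessary. Some restriction is needed, however. As $\gamma\downarrow0$, $R^\star$ tends to zero. Setting one value to zero and applying the single-buyer bound of Bergemann and Schlag (2008) gives $\operatorname{REG}^\star\ge1/(e(1+\gamma))$.

**Remark 2 (Two pools of bidders).** Replace each of the two bidders by a pool of bidders with values in $[0,1]$, and impose the constraint on the pool totals. Suppose that only a highest bidder of a pool may be served, as in the set-aside mechanisms of Wang et al. For $\gamma\ge1/3$, the minimax regret is still $R^\star$.

For the upper bound, apply (6) to the two pool maxima and give each pool's share to its first highest bidder. This rule is monotone, and competition within a pool only raises payments. For the lower bound, set all but one value in each pool to zero. Total payments are then at most $\operatorname{REV}_q$, where $q$ gives the pool totals. This is all that the proof of Theorem 1 uses. ∎

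### 3.4. The Price of Equity

The next upper bound holds for any nonempty compact convex subset $\mathcal Z$ of the unit simplex, with $\mathcal P$ and $W$ defined from it as before. It includes the one-sided constraint of Wang et al.

**Proposition 2.** *Let $\underline v=0$.*

*(i) For every such $\mathcal Z$ and all upper bounds $\overline v$, the minimax regret is at most $(1-I^{-1/2}+2/I)\,\overline W$. For $I=2$, it is at most $\overline W/2$.*

*(ii) With equal shares $1/I$ and values in $[0,1]$, the minimax regret is at least $1-I^{-1/2}$. For $I=2$, it equals $1/2$.*

Equal shares are therefore the worst restriction for two bidders, and within $2/I$ of the worst in general.

## 4. Worst-Case Revenue Maximization

Theorem 2 applies to other criteria as well. We return to the constraints of Section 2 and do not impose Assumption 1. First suppose that the seller knows the mean of each value, but nothing else about the joint distribution.

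**Proposition 3 (Known Means).** *Let $\rho(v)=(\alpha\cdot v-\beta)^+$, where $\beta>0$ and $\alpha_i\ge\max_k\kappa_{g,k}$ for all $i\in\mathcal I_g$. Suppose that $\int\rho\,d\nu=1$. Let $\mathcal U=\{\rho>0\}$, and let $\xi$ be the mean vector of $\nu$ conditioned on $\mathcal U$. Then $p_\rho\zeta$ maximizes, over $\mathcal M$, the worst-case expected revenue among distributions with mean $\xi$. Its guarantee is $1/\nu(\mathcal U)$.*

*With one group and values in $[0,1]$, there is a $\xi_0<1$, depending on the reference shares, such that every common mean in $[\xi_0,1)$ arises in this way.*

Next suppose that the seller wants to guarantee a fraction of the hindsight revenue at every profile.

**Proposition 4 (Ratio Objective).** *Suppose that $W(\underline v)>0$, and let $\theta^\star=1/\int W\,d\nu$. No mechanism in $\mathcal M$ guarantees a fraction larger than $\theta^\star$, and $\theta^\star\ge W(\underline v)/\overline W$. If $\theta^\star z_{g,k}\ge\kappa_{g,k}$ for all $g$ and $k$, then the fraction $\theta^\star$ is attained.*

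## 5. Numerical Illustration

The table evaluates three rules in the setting of Proposition 1. The worst-case regret of VCG is $\max\{1,2\gamma\}/(1+\gamma)$. The logarithmic rule $(1+\log W)^+\zeta$ transfers the design of Wang et al. to the two-sided constraint. Its regret at $(1,1)$ is $2\log(1+\gamma)/(1+\gamma)$, which is a lower bound on its worst case.

| $\gamma$ | $1/3$ | $1/2$ | $2/3$ | $4/5$ | $1$ |
|---|---|---|---|---|---|
| Optimal rule (6) | 0.422 | 0.468 | 0.489 | 0.497 | 0.500 |
| Logarithmic rule, at $(1,1)$ | 0.432 | 0.541 | 0.613 | 0.653 | 0.693 |
| VCG | 0.750 | 0.667 | 0.800 | 0.889 | 1.000 |

Without equity, the minimax regret is $1/e\approx0.368$. The four-fifths rule already incurs almost all of the additional regret of exact parity.

## Appendix A. Proofs

**Proof of Lemma 2.** Since $\mathcal V_\varepsilon$ is an up-set, each $S_i$ acts on bounded Borel functions on $\mathcal V_\varepsilon$. These operators preserve nonnegativity and, by Fubini's theorem, commute.

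Let $S=\sum_iS_i$ and $L=\max_i\mu_i(\mathcal V_i)$. The strictly increasing $k$-tuples in $\mathcal V_i$ have product measure at most $L^k/k!$. Multinomial coefficients of order $n$ are at most $I^n$. Summing over multi-indices $a$, we obtain
$$S^n1\le\sum_{|a|=n}\frac{n!}{a!}\,\frac{L^n}{a!}\le\frac{(I^2L)^n}{n!}.\tag{7}$$

The operator $Th=W^{-1}\sum_i\zeta_iS_ih$ satisfies $|Th|\le S|h|/\varepsilon$ on $\mathcal V_\varepsilon$. By (7), the iterates
$$f^0=0,\qquad f^{n+1}=\mathbb I_{\{\overline v\}}/W+Tf^n$$
converge uniformly on each $\mathcal V_\varepsilon$ to a nonnegative solution of (3). Also by (7), the only bounded solution of $h=Th$ on $\mathcal V_\varepsilon$ is zero. This gives uniqueness.

All tails vanish at $\overline v$, so $f(\overline v)=1/\overline W$. If $v$ differs from $\overline v$ only in coordinate $i$, the atom of $\mu_i$ gives $f(v)\ge\zeta_i(v)f(\overline v)/W(v)>0$. ∎

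**Proof of Lemma 3.** We proceed in four steps.

*Step 1: Symmetry and monotonicity.* Write $v\preceq v'$ if $v\le v'$ and the same coordinates are at their upper bounds in both profiles. We claim that $f$ is invariant under permutations within groups and that
$$f(v')\le f(v),\qquad\lambda_l(v')\le\lambda_l(v)\qquad\text{for all }l\text{ and all }v\preceq v'\text{ in }\mathcal V_+.\tag{8}$$

Every iterate $f^n$ is invariant. Suppose that $f^n$ is non-increasing for $\preceq$. Then so is each $S_lf^n$, because passing from $v$ to $v'$ shrinks both the range of integration and the nonnegative integrand.

Sorting each group in decreasing order preserves the relation $v\preceq v'$, so it suffices to compare sorted profiles. Tied members of a group have equal $S_lf^n$. At any sorted profile, $\sum_l\zeta_lS_lf^n$ therefore equals $\sum_lz_lS_lf^n$, where $z_l$ is the reference share of position $l$. This sum is non-increasing for $\preceq$, and so is $1/W$. The indicator of $\overline v$ takes the same value at $v$ and $v'$. Hence $f^{n+1}$ is non-increasing for $\preceq$, and (8) follows in the limit.

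Symmetry also shows that $\lambda_i=\lambda_j$ when two members of a group are tied.

*Step 2: An identity for the tails.* Fix $j$ and $v\in\mathcal V_+$ with $v_{-j}\ne\overline v_{-j}$. Since $W$ has slope $\zeta_j$ in direction $j$, Fubini's theorem gives
$$S_j(\zeta_j\lambda_j)(v)=\int_{(v_j,\overline v_j]}\big(W(t,v_{-j})-W(v)\big)f(t,v_{-j})\,\mu_j(dt)=S_j(Wf)(v)-W(v)\lambda_j(v).$$
Applying $S_j$ to (3) therefore yields
$$W(v)\lambda_j(v)=\sum_{l\ne j}S_j(\zeta_l\lambda_l)(v).\tag{9}$$

*Step 3: Adjacent bidders.* For $\mu$-almost every $v$, no two members of a group are tied below their upper bound. Fix such a $v\in\mathcal V_+$. Let $i$ and $j$ belong to group $g$, with
$$t=v_j<v_i=s<\overline v_i,$$
and suppose that no other member has a value in $[t,s]$. Let $k$ be the rank of $i$, and put $D=\lambda_j-\lambda_i$. We display only coordinates $i$ and $j$, in that order. By (9), at $v$,
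$$WD=\big[S_j(\zeta_i\lambda_i)-S_i(\zeta_j\lambda_j)\big]+\sum_{l\ne i,j}E_l,\qquad E_l=S_j(\zeta_l\lambda_l)-S_i(\zeta_l\lambda_l).$$

The first bracket equals
$$\iint_{s'>s,\ t'>t}\big(\zeta_i(s,t')-\zeta_j(s',t)\big)f(s',t')\,\mu_i(ds')\,\mu_j(dt').$$
It is nonnegative because $\zeta_i(s,t')\ge z_{g,k+1}=\zeta_j(s',t)$.

We next show that $E_l\ge\zeta_l(v)\,S_lD(v)$. Note that $S_lD=S_j\lambda_l-S_i\lambda_l$. If $l$ is in another group, or if $v_l<t$, then $\zeta_l$ is constant on both rays of integration, and equality holds.

Otherwise, $l$ is in group $g$ and $v_l>s$. For $u\in(t,s]$, we have $\zeta_l(s,u)=\zeta_l(v)$. For $u>s$, we have $\zeta_l(s,u)=\zeta_l(u,t)=\zeta_l(v)-h(u)$ with $h(u)\ge0$. Symmetry gives $\lambda_l(u,t)=\lambda_l(t,u)$, and therefore
$$E_l-\zeta_l(v)S_lD(v)=\int_{(s,\overline v_i]}h(u)\big(\lambda_l(t,u)-\lambda_l(s,u)\big)\,\mu_i(du).$$
This is nonnegative by (8), since $(t,u)\preceq(s,u)$. We conclude that
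$$W(v)D(v)\ge\sum_{l\ne i,j}\zeta_l(v)\,S_lD(v).\tag{10}$$

*Step 4: Conclusion.* Let $N(v)$ be the largest value of $(\lambda_i(v)-\lambda_j(v))^+$ over pairs in the same group with $v_i>v_j$, and let $N(v)=0$ if there is no such pair. This function is bounded on $\mathcal V_\varepsilon$.

Changing a coordinate $l\ne i,j$ preserves $v_i>v_j$. Hence (10) gives $\lambda_i-\lambda_j\le SN/\varepsilon$ on $\mathcal V_\varepsilon$ for the adjacent pairs of Step 3. Any pair with $v_j<v_i<\overline v_i$ is connected by fewer than $I$ adjacent pairs. If $v_i=\overline v_i$, then $\lambda_i=0\le\lambda_j$. Thus
$$N\le(I/\varepsilon)\,SN\qquad\mu\text{-almost everywhere on }\mathcal V_\varepsilon.$$
By Fubini's theorem, $S$ preserves almost-everywhere inequalities. Iterating and using (7) gives $N=0$ almost everywhere on $\mathcal V_\varepsilon$, for every $\varepsilon>0$. ∎

**Proof of Lemma 4.** Since $\mathcal U$ is an up-set, $S_i(f\mathbb I_{\mathcal U})=\lambda_i$ on $\mathcal U$. For $q\ge0$, Fubini's theorem gives
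$$\int_{\mathcal U}\int_{\underline v_i}^{v_i}q_i(t,v_{-i})\,dt\,d\nu=\int_{\mathcal V}q_i\,S_i(f\mathbb I_{\mathcal U})\,d\mu\ge\int_{\mathcal U}q_i\lambda_i\,d\mu.$$
Equality holds for any bounded $q$ that vanishes outside $\mathcal U$. Therefore
$$\int_{\mathcal U}\operatorname{REV}_q\,d\nu\le\int_{\mathcal U}q\cdot(fv-\lambda)\,d\mu,$$
again with equality in that case.

By Lemma 3, inequality (1) applies to $y=fv-\lambda$ at almost every $v$. Together with (3), it gives, for all $s\in\mathcal Z$,
$$s\cdot(fv-\lambda)\le\zeta\cdot(fv-\lambda)=\mathbb I_{\{\overline v\}}.$$
Both claims follow because $\mu(\{\overline v\})=1$. ∎

**Proof of Theorem 1.** Let $\mathcal U=\{W>R^\star\}$. By Lemma 1, Lemma 4(i) and (4), every mechanism in $\mathcal M$ satisfies
$$\int_{\mathcal U}\Big(W-\sum_im_i\Big)d\nu\ge\int_{\mathcal U}W\,d\nu-1=R^\star\nu(\mathcal U).$$
Divide by $\nu(\mathcal U)\in(0,\infty)$. ∎

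**Proof of Theorem 2.** The case $\rho=0$ is immediate, so let $\mathcal U=\{\rho>0\}$ be nonempty. It is an up-set, and (i) follows from Lemma 1 and Lemma 4(i).

For (ii), write the iteration as
$$\overline Wp^{n+1}=(\overline W-W)p^n+Ap^n+\rho.\tag{11}$$
The right-hand side is order preserving in $p^n$, and $p^1\ge p^0=0$. So the iterates form a non-decreasing sequence of nonnegative bounded Borel functions. They vanish outside $\mathcal U$, because $Ap(v)$ depends only on profiles below $v$.

By (2) and (5), the inequality $p^{n+1}\ge p^n$ says that $\operatorname{REV}_{p^n\zeta}\le\rho$. Lemma 4(ii) then yields
$$p^n(\overline v)\le\int\rho\,d\nu\le1.\tag{12}$$

We show by induction that each iterate is non-decreasing in $v$. Suppose that $p=p^n$ is non-decreasing, so that $0\le p\le1$ by (12). Consider a step from $v$ to $v'$ by bidder $j$ of group $g$, with length $\eta$ and rank $k$. Then $W(v')-W(v)=z_{g,k}\eta$, and the $j$th term of $Ap$ rises by at least $z_{g,k}\eta\,p(v)$.

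For $i\ne j$, we have $p(t,v'_{-i})\ge p(t,v_{-i})$. The $i$th term of $Ap$ can therefore fall only through a change in $\zeta_i$. Apart from finitely many values of $t$, such a change occurs only when $i$ is one of the $k-1$ members of group $g$ with $v_i\ge v_j'$, and $t\in(v_j,v_j')$. There, $\zeta_i$ falls from $z_{g,k-1}$ to $z_{g,k}$, and $p(t,v_{-i})\le p(v)$. Summing over bidders gives
$$Ap(v')-Ap(v)\ge(z_{g,k}-\kappa_{g,k})\,\eta\,p(v).$$
Substituting into (11), we obtain
$$\overline W\big(p^{n+1}(v')-p^{n+1}(v)\big)\ge\big(\overline W-W(v')\big)\big(p(v')-p(v)\big)+\rho(v')-\rho(v)-\kappa_{g,k}\,\eta\,p(v).$$
If $\rho(v)>0$, the right-hand side is nonnegative by steepness and $p(v)\le1$. If $\rho(v)=0$, then $p(v)=0$, and it is again nonnegative. This completes the induction.

The limit $p_\rho$ is thus non-decreasing with values in $[0,1]$. Monotone convergence in (11) gives $Wp_\rho-Ap_\rho=\rho$. The rule $p_\rho\zeta$ takes values in $\mathcal P$, and $p_\rho\zeta_i$ is non-decreasing in $v_i$. Lemma 1 completes the proof. ∎

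**Proof of Theorem 3.** By Assumption 1, the target $(W-R^\star)^+$ is steep. By (4), its integral is one. Theorem 2 gives a mechanism in $\mathcal M$ with regret
$$W-(W-R^\star)^+=\min\{W,R^\star\},$$
and Lemma 4(ii) gives $p^\star(\overline v)=1$. Theorem 1 supplies the matching lower bound under $\mathbb F^\star$. ∎

**Proof of Proposition 1.** The reference shares are $z_1=(1+b)/2$ and $z_2=(1-b)/2$. Put $R=z_1r$.

Using $r^b=1-b^2$, one checks that the function (6) is continuous and that $p(1,1)=1$. It vanishes exactly where $W\le R$, and elsewhere $\partial_xp=1/\max\{r,x\}$. By (2), the revenue at $x\ge y$ is
$$\Pi(x,y)=Wp(x,y)-z_1\int_y^xp(t,y)\,dt-z_2\int_0^y\big(p(x,t)+p(y,t)\big)\,dt.$$
It is continuous and vanishes where $W\le R$. Where $W>R$, we have
$$z_2\int_0^y\partial_xp(x,t)\,dt=\frac{W}{\max\{r,x\}}-z_1,\tag{13}$$
and hence $\partial_x\Pi=z_1$.

On the diagonal, put $d(y)=p(y,y)$. For $y>R$, equation (13) gives
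$$\frac{d}{dy}\Pi(y,y)=b\,d(y)+y\,d'(y)-\frac{2y}{\max\{r,y\}}+2z_1.$$
By (6), $bd+yd'$ equals $2y/r-b$ for $y<r$ and $2-b$ for $y>r$. In both cases the derivative is $2z_1-b=1$.

Every profile with $W>R$ can be reached from $\{W=R\}$ by first moving up the diagonal, if necessary, and then increasing $x$. Hence $\Pi=(W-R)^+$. Lemma 4(ii) gives $\int(W-R)^+d\nu=p(1,1)=1$, so $R=R^\star$.

The function $p$ is non-decreasing in $x$. It is also non-decreasing in $y$ in the first two cases of (6). In the third case,
$$\partial_yp=\frac{2(1-b)y^{-b}-1}{y},$$
which is nonnegative on $(r,1]$ if $b\le1/2$, that is, if $\gamma\ge1/3$. Then $p$ is non-decreasing in both values and lies in $[0,1]$. Lemma 1 and Theorem 1 show that $p\zeta$ is optimal. ∎

**Proof of Proposition 2.** (i) Scale values so that $\overline W=1$. Let $\zeta(v)$ now be the lexicographically first maximizer of $v\cdot s$ over $\mathcal Z$. It is a subgradient of the convex function $W$. Thus $\zeta_i$ is non-decreasing in $v_i$, and it equals $\partial_iW$ almost everywhere on each line in direction $i$.

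Take $\Psi(w)=\int_0^w\psi$, where $\psi\ge0$ and $\Psi(1)\le1$. The rule $q=\Psi(W)\zeta$ is feasible and monotone. Put $w_i=v_i\zeta_i(v)$. Then $\sum_iw_i=W$ and $W(0,v_{-i})\ge W-w_i$. A change of variables, followed by Jensen's inequality, gives
$$\operatorname{REV}_q\ge\sum_i\int_0^{w_i}\big(\Psi(W)-\Psi(W-u)\big)du\ge I\int_0^{W/I}\big(\Psi(W)-\Psi(W-u)\big)du\ge0.\tag{14}$$

Choose
$$a=\frac{\sqrt I}{1+\sqrt I},\qquad\psi(w)=\frac{2I(w-a)^+}{w^2},\qquad R=a+\frac1I.$$
Then $\Psi(1)\le I(1-a)^2/a^2=1$. If $W>R$, then $\psi\ge2I(W-R)/W^2$ on $[W-W/I,W]$, so (14) is at least $W-R$. The regret is therefore at most $R\le1-I^{-1/2}+2/I$.

For $I=2$, choose $\psi=2\,\mathbb I_{[1/2,1]}$ instead. If $h=W-1/2>0$, then $h\le W/2$, and the bound in (14) equals $2h(W-h)=h$. The regret is at most $1/2$.

(ii) Let $n(v)$ count the coordinates below one. Substitution into (3) shows that, with equal shares,
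$$f(v)=\frac{n(v)!}{I^{n(v)}\,W(v)^{n(v)+1}}=I\int_0^\infty\tau^{n(v)}e^{-\tau\sum_iv_i}\,d\tau.$$
The integrand is the $\mu$-density of $I$ independent exponential variables with rate $\tau$, each capped at one. Each has mean $(1-e^{-\tau})/\tau\ge1-\tau/2$. By Jensen's inequality,
$$1=\int(W-R^\star)^+d\nu\ge I\int_0^\infty(1-\tau/2-R^\star)^+d\tau=I(1-R^\star)^2.$$
Now apply Theorem 1. The case $I=2$ is Proposition 1 with $\gamma=1$. ∎

**Proof of Proposition 3.** The function $\rho$ is a steep target. By Theorem 2, under any distribution with mean $\xi$, the rule $p_\rho\zeta$ earns at least
$$\alpha\cdot\xi-\beta=\frac{\int_{\mathcal U}\rho\,d\nu}{\nu(\mathcal U)}=\frac1{\nu(\mathcal U)}.$$
The measure $\nu$ conditioned on $\mathcal U$ has mean $\xi$. By Lemma 1 and Lemma 4(i), no mechanism earns more than $1/\nu(\mathcal U)$ under it.

For the last claim, let $M(v)$ be the average value. For $c\in(0,1)$, put $J(c)=\int(M-c)^+d\nu$. The target $(M-c)^+/J(c)$ has integral one and slope $1/(IJ(c))$ in each coordinate. Since $J(c)\to0$ as $c\uparrow1$, the slope condition holds on some interval $[c_0,1)$.

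By symmetry, the associated common mean is $\xi(c)=c+J(c)/\nu(M>c)$. It is continuous because $\nu(M=c)=0$ for $c<1$. It is below one by Lemma 2, and it tends to one as $c\uparrow1$. The intermediate value theorem gives the claim with $\xi_0=\xi(c_0)$. ∎

**Proof of Proposition 4.** For $\theta>0$, the function $\theta W$ is a target, with $\varepsilon=W(\underline v)$. Theorem 2(i) shows that it can be met only if $\theta\le\theta^\star$.

The constant rule $\zeta(\underline v)$ earns $W(\underline v)\ge(W(\underline v)/\overline W)\,W(v)$ at every $v$. Hence $\theta^\star\ge W(\underline v)/\overline W$. Under the stated condition, $\theta^\star W$ is steep, and Theorem 2(ii) gives a mechanism that earns exactly $\theta^\star W$. ∎
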